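\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Worst-Case Primary Codes and the Value of\\ Causal Listening in a Cognitive Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng and Rajan showed that a cognitive transmitter can raise its rate by overhearing the start of a primary codeword and precoding against the rest, when the primary codebook is i.i.d.\ Gaussian. We ask how much of this gain remains when the primary may use any long code that achieves the capacity $R$ of its own Gaussian link. The secondary nodes know the codebook, and their transmitter listens strictly causally in full duplex. We find a threshold $R_*$, which is about $0.70$ bit per real symbol for a noiseless listener and no larger for a noisy one. If $R>R_*$, there is a capacity-achieving primary code against which listening gains nothing, provided that the noise at the secondary receiver is small enough. If $R<R_*$, listening helps against every capacity-achieving code, provided that the secondary receiver hears the primary better than the primary receiver does but cannot decode it by treating the secondary signal as noise. We then show that the worst-case gain tends to zero as $R\to\infty$, uniformly in the secondary power and noise levels. In one example with $R$ large, changing the primary code takes the secondary capacity from more than $R$ to less than one bit.
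\end{abstract}

\section{INTRODUCTION}

Suppose that a receiver observes
\begin{equation}
\bY=\bX+\bS+\bZ_0, \label{eq:chan}
\end{equation}
where $\bX$ is the signal of its own transmitter, with power $P$, the noise $\bZ_0$ is white Gaussian with variance $N_0$, and $\bS$ is a codeword of power $Q$ belonging to another link. This is the cognitive channel of Peng and Rajan~\cite{PR}. The primary node~$A$ sends $\bS$ to node~$B$, and the secondary node~$C$ sends $\bX$ to node~$D$. Node~$C$ overhears past symbols of $\bS$ in noise of variance $N_1$. As in~\cite{PR}, it causes no interference at node~$B$. We take the primary link to operate at its capacity $R=C(Q/N_B)$, where $N_B$ is its noise variance and $C(x)=\frac12\log(1+x)$.

Without listening, the secondary capacity for long primary codes is
\begin{equation}
R_0=\min\left\{C\Big(\frac{P}{N_0}\Big),\ \frac12\log\frac{P+Q+N_0}{N_0+Q\min(1,N_0/N_B)}\right\}. \label{eq:R0}
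\end{equation}
With listening it is at most $C(P/N_0)$. In the scheme of~\cite{PR}, node~$C$ decodes $\bS$ from an initial segment and applies dirty paper coding (DPC)~\cite{Costa} to the remainder. If the primary codebook is i.i.d.\ Gaussian, any fraction of the block above $R/C(Q/N_1)$ suffices for decoding. The scheme therefore approaches $C(P/N_0)$ as $N_1\to0$.

The secondary nodes do not choose the primary code, so one would like this gain to hold for every capacity-achieving code. We show how far such an extension can go, allowing node~$C$ any full-duplex strategy tailored to the codebook.

Theorem~\ref{thm:main} gives a threshold $R_*$ that depends only on $Q/N_1$. For $R>R_*$, some capacity-achieving code holds the secondary capacity to $R_0$ for every $P$ and all sufficiently small $N_0$. Small $N_0$ corresponds to the geometry of~\cite{PR}, in which node~$D$ is much closer to node~$A$ than node~$B$ is. For $R<R_*$ and $N_0<N_B<P+N_0$, every capacity-achieving code permits a rate strictly above $R_0$. The decoding threshold $C(Q/N_1)$ of~\cite{PR} grows without bound as $N_1\to0$, whereas $R_*$ never exceeds about $0.70$ bit.

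Theorem~\ref{thm:high} treats large $R$. A single code sequence then holds the capacity to $R_0$ for all $N_0\le(1-\epsilon)N_B$, and to $R_0+O(\epsilon)$ for all other $N_0$, even against a noiseless listener.

\section{A Rate Threshold for Causal Listening}

\subsection{System Model}

Signals are real and logarithms are natural. Node~$D$ observes~(\ref{eq:chan}), node~$C$ observes $M_i=S_i+Z_{1,i}$, and node~$B$ observes $S_i+Z_{B,i}$. The noises are independent and white Gaussian, with variances $N_0>0$, $N_1\ge0$ and $N_B>0$. The channel gains of~\cite{PR} are absorbed into these variances and into $P,Q>0$.

A primary code $\mathcal C$ is a finite list of words $\mathbf s(m)\in\mathbb R^n$. Node~$A$ sends $\bS=\mathbf s(J)$ with $J$ uniform, and repeats this in successive blocks with independent messages. A sequence of codes with $n\to\infty$ is \emph{good} if
\[
\tfrac1nH(J)\to R=C(Q/N_B),\qquad \tfrac1n\E\|\bS\|^2\to Q,
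\]
and the error probability at node~$B$ tends to zero.

Nodes~$C$ and~$D$ know $\mathcal C$ and may code over any number of primary blocks. To convey a message $W$, node~$C$ sends $X_i=f_i(W,M^{i-1})$, with expected average power at most $P$. Let $R_{CD}(\mathcal C)$ be the resulting capacity per symbol. The half-duplex strategies of~\cite{PR} are special cases, so all our outer bounds apply to them. The \emph{guaranteed gain} of listening is
\[
G=\inf_{\text{good sequences}}\ \liminf_{n\to\infty}R_{CD}(\mathcal C_n)-R_0 .
\]
Within a primary block, we write $\hat S_i=\E[S_i\mid M^{i-1}]$.

\subsection{Related Work}

Protocols that listen before transmitting appear in~\cite{DMT,PR}. The closest earlier result is due to Mari\'c, Liu and Goldsmith~\cite{MLG}. They show that causal learning has no value for i.i.d.\ interference, but can help when the interference comes from an i.i.d.\ codebook. Their negative result does not cover good codes, whose symbols are nearly Gaussian yet carry only $R$ nats each, and so are strongly dependent. Cardone \emph{et al.}~\cite{Cardone1,Cardone2} give constant-gap results for causal cognition when the two users' codes are designed jointly. We know of no earlier bound for the worst capacity-achieving primary code that goes beyond the two simple bounds above. The baseline~(\ref{eq:R0}) follows from known properties of good codes~\cite{SV,BPS}.

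Several of our tools are borrowed. The least entropy needed to keep an opponent from predicting one's actions was studied in repeated games by Gossner and Vieille~\cite{GV}; see~\cite{GT,VG} for noisy monitoring. Our threshold is a quantity of that kind. Two-point decompositions of zero-mean laws are classical, and Pinelis~\cite{Pinelis} studies their extremal properties. We also use soft covering~\cite{HV}, interference forwarding~\cite{DMG}, and the application of Talagrand's inequality to interference channels by Polyanskiy and Wu~\cite{PW}.

Unpredictability alone does not give a converse, because node~$C$ might use nonlinear precoding to align different primary codewords at node~$D$. The main new step, Lemma~\ref{lem:shift}, rules this out for all causal strategies at once.

\subsection{Channel Capacity}

For a probability law $\nu$ on $\mathbb R$, let $I(\nu)=I(S;S+Z_1)$ with $S\sim\nu$. When $N_1=0$ this is the entropy $H(\nu)$, which is infinite unless $\nu$ is discrete. A \emph{fair splitting} is a random law $\nu$ that has mean zero almost surely and satisfies $\E\nu=\mathcal N(0,Q)$. Define
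\begin{equation}
R_*=\inf\{\E I(\nu):\ \nu\text{ is a fair splitting}\}. \label{eq:Rstar}
\end{equation}

\begin{thm}\label{thm:main}
Fix $Q$, $N_B$ and $N_1\ge0$, and let $R=C(Q/N_B)$.

(a) If $R>R_*$, there are a good sequence and a number $N_*>0$ such that $R_{CD}(\mathcal C_n)\to R_0$ for all $P$ and all $N_0\le N_*$. For these parameters $G=0$.

(b) If $R<R_*$, there is $d=d(Q,N_B,N_1)>0$ such that, whenever $N_0<N_B<P+N_0$,
\[
G\ \ge\ \frac{d}{4(P+Q+N_0)^2}\left(\frac1{N_0}+\frac1{P+N_0-N_B}\right)^{-1}.
\]
\end{thm}

\emph{Remark:} For $P>N_B$ and all sufficiently small $N_0$, the gain is thus positive if $R<R_*$ and zero if $R>R_*$. If $P+N_0\le N_B$, then $R_0=C(P/N_0)$ and there is nothing to gain.

By scaling, we take $Q=1$ in all proofs, so that $e^{2R}=1+1/N_B$. We start with the baseline, which also shows that $G\ge0$.

\begin{lem}\label{lem:base}
For every good sequence, the capacity without listening tends to $R_0$, and
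\begin{equation}
D\big(\bS+\bZ_B\,\big\|\,\mathcal N(0,(1+N_B)\mathbf I_n)\big)=o(n). \label{eq:kl}
\end{equation}
\end{lem}

\emph{Proof:} Let $\bZ$ be white Gaussian with variance $N$. For $N\le N_B$, Fano's inequality gives $h(\bS+\bZ)=h(\bZ)+nR+o(n)$. At $N=N_B$, this and the power condition give~(\ref{eq:kl}). By data processing, (\ref{eq:kl}) remains true with any $N\ge N_B$ in place of $N_B$. Hence, for all $N>0$,
\[
\tfrac1nh(\bS+\bZ)\to\tfrac12\log2\pi e\big(N+\min(1,N/N_B)\big).
\]
Taking $N=P+N_0$ and $N=N_0$ shows that a white Gaussian input achieves $R_0-o(1)$. Conversely, without listening $\bX$ is independent of $\bS$. The Gaussian bound on $h(\bY)$ then gives the second term of~(\ref{eq:R0}), and revealing $\bS$ to node~$D$ gives the first. $\hfill\square$

Next we reduce~(\ref{eq:Rstar}) to a one-dimensional transport problem. For $\alpha,\beta>0$, let $\nu_{\alpha,\beta}$ be the zero-mean law on $\{-\alpha,\beta\}$. For a finitely supported $\nu$, let $\rho(\nu)$ be the largest absolute value of an atom.

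\begin{lem}\label{lem:two}
For $Q=1$,
\begin{equation}
R_*=\frac1{\sqrt{2\pi}}\inf\E\Big[\Big(\frac1\alpha+\frac1\beta\Big)I(\nu_{\alpha,\beta})\Big], \label{eq:transport}
\end{equation}
where the infimum is over couplings in which $\alpha$ and $\beta$ each have the Rayleigh density $xe^{-x^2/2}$. If $R>R_*$, there is a two-point fair splitting with $\E I(\nu)<R$ and $\E\rho(\nu)^2<\infty$, such that the distance between its atoms has a density.
\end{lem}

\emph{Proof:} A fair splitting almost surely has no atom at $0$. Any zero-mean law $\nu$ without such an atom is the mixture
\[
\nu=\iint_{\alpha,\beta>0}\nu_{\alpha,\beta}\,\frac{\alpha+\beta}{\int s^+d\nu}\,\nu(-d\alpha)\,\nu(d\beta).
\]
Since $I$ is concave, two-point splittings suffice in~(\ref{eq:Rstar}). A mixture $\int\nu_{\alpha,\beta}\,d\Pi$ equals $\mathcal N(0,1)$ exactly when the measure $\sqrt{2\pi}\,\frac{\alpha\beta}{\alpha+\beta}\,d\Pi$ has two Rayleigh marginals. This proves~(\ref{eq:transport}).

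Given a coupling, cut $(0,\infty)$ into cells of length $\delta$, and resample $\alpha$ and $\beta$ independently from the Rayleigh law restricted to their cells. The new coupling has a density and converges to the old one as $\delta\to0$. The integrand in~(\ref{eq:transport}) is continuous and at most $(1/\alpha+1/\beta)\log2$. This bound is uniformly integrable because the marginals are fixed, so the expectation converges. Finally,
\[
\sqrt{2\pi}\,\E\rho(\nu)^2\le\E\big[(1/\alpha+1/\beta)(\alpha^2+\beta^2)\big]<\infty
\]
by H\"older's inequality, since a Rayleigh variable has finite moments of orders $-3/2$ and $6$. $\hfill\square$

\subsection{Outer Bound Above the Threshold}

A \emph{causal shift} is a family of functions $x_i:\mathbb R^{i-1}\to\mathbb R$, which may depend on the codebook. It changes codeword $m$ into
\[
T_i(m)=s_i(m)+x_i\big(s_1(m),\dots,s_{i-1}(m)\big),\qquad 1\le i\le n .
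\]
Write $\bT=\bT(J)$.

\begin{lem}\label{lem:outer}
Let $\bZ$ be white Gaussian with variance $N_*\le N_B$. Suppose that a good sequence satisfies
\begin{align}
\textstyle\sum_{i=1}^n\E\hat S_i^2&=o(n), \label{eq:unpred}\\
\sup_{\text{causal shifts}}H(J\mid\bT+\bZ)&=o(n). \label{eq:rigid}
\end{align}
Then, for every $P$, $R_{CD}(\mathcal C_n)\to R_0$ if $N_0\le N_*$. For every $P$ and $N_0$,
\[
\limsup R_{CD}(\mathcal C_n)\le R_0+\tfrac12\log(N_B/N_*).
\]
\end{lem}

\emph{Proof:} If $N_0\le N_*$, then~(\ref{eq:rigid}) also holds with $\bZ_0$, so $h(\bT+\bZ_0)=h(\bZ_0)+nR+o(n)$. If $N_0>N_*$, apply the entropy power inequality to $\bT+\bZ$ and an independent noise of variance $N_0-N_*$. In both cases, uniformly over shifts,
\begin{equation}
\tfrac1nh(\bT+\bZ_0)\ge\tfrac12\log2\pi e\big(N_0+\min(N_0,N_*)/N_B\big)-o(1). \label{eq:hlow}
\end{equation}

Take a secondary code spanning $k$ primary blocks. Condition one block on $W$, on the whole of $\bZ_1$, and on the earlier blocks of $\bS$ and $\bZ_0$. These determine the earlier outputs, and they make the input in the present block a causal shift. By the chain rule, $\frac1{kn}h(\bY|W)$ is at least the right side of~(\ref{eq:hlow}).

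The message $W$ and the earlier blocks are independent of the present primary block, so $\E X_iS_i=\E X_i\hat S_i$. By~(\ref{eq:unpred}) and the Cauchy--Schwarz inequality, the average output power is at most $P+1+N_0+o(1)$. Hence, uniformly in $k$,
\[
\frac1{kn}I(W;\bY)\le\frac12\log\frac{P+1+N_0}{N_0+\min(N_0,N_*)/N_B}+o(1).
\]
Also $I(W;\bY)\le I(W;\bY|\bS,\bZ_1)\le kn\,C(P/N_0)$. Both claims follow from Fano's inequality, Lemma~\ref{lem:base}, and the bound $\min(N_0,N_*)\ge(N_*/N_B)\min(N_0,N_B)$. $\hfill\square$

We now build a code with these two properties. Call a fair splitting \emph{admissible} if its number of atoms is bounded by a constant, $\E\rho(\nu)^2<\infty$, and
\begin{equation}
\E I(\nu)\le R\le\E H(\nu). \label{eq:adm}
\end{equation}
Fix such a splitting. Let the integer $b$ tend to infinity, and set
\[
\ell=b^4,\qquad L=\lfloor e^{\ell(R-1/b)}\rfloor,\qquad n=b\ell .
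\]
The code is a tree code with $b$ sections of length $\ell$. Write $[L]=\{1,\dots,L\}$.

\emph{Random codebook generation:} Independently for each vertex $u\in[L]^j$, $0\le j<b$:

1) Draw independent copies $\nu_{u,1},\dots,\nu_{u,\ell}$ of $\nu$, and let $\nu_u$ be their product.

2) Draw $L$ words $\mathbf s_{u,1},\dots,\mathbf s_{u,L}\in\mathbb R^\ell$ independently from $\nu_u$.

\emph{Encoding:} A message is a string $m\in[L]^{b-1}$, extended by $m_b=1$. Section $j$ of its codeword is $\mathbf s_{u,m_j}$, where $u=m^{j-1}=(m_1,\dots,m_{j-1})$. The rate tends to $R$. Over the ensemble, each codeword is i.i.d.\ $\mathcal N(0,1)$. Hence the average power of the code tends to $1$ in $L^1$.

\emph{Decoding:} Let $\imath(s;y)$ be the information density of the channel to node~$B$ with input $\mathcal N(0,1)$. It has mean $R$ and variance at most $1$. Node~$B$ looks for a unique message whose information density is at least $\ell(R-\frac1{2b})$ in every section. By Chebyshev's inequality, the true message fails with probability at most $b\cdot4b^2/\ell=4/b$.

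At most $L^r$ messages first differ from the true one in section $b-r$, where $1\le r<b$. For each of them, the last $r$ sections are i.i.d.\ Gaussian and independent of the received word. By Markov's inequality, all these sections pass with probability at most $e^{-r\ell(R-1/(2b))}$. The ensemble error probability is therefore at most $4/b+\sum_{r\ge1}e^{-r\ell/(2b)}$, which tends to zero.

\begin{lem}\label{lem:unpred}
The ensemble average of $\sum_{i=1}^n\E\hat S_i^2$ is $o(n)$.
\end{lem}

\emph{Proof:} Reveal to the predictor the vertex $u$ at which the present section starts. This can only increase $\E\hat S_i^2$, and it makes the earlier sections irrelevant. Let $\mathsf P_u$ be the law of the present section of $M$, given the code and $u$. Let $\mathsf Q_u$ be the product law $\nu_u*\mathcal N(0,N_1\mathbf I_\ell)$. Jensen's inequality over the $L-1$ unsent words gives
\[
\E D(\mathsf P_u\|\mathsf Q_u)\le\E\log(1+e^{\jmath}/L)\le\log2+\E(\jmath-\log L)^+ ,
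\]
where $\jmath$ is the information density between the sent word and its observation, given $\nu_u$. It is a sum of $\ell$ i.i.d.\ integrable terms of mean $\E I(\nu)\le R$. By the law of large numbers in $L^1$, the bound is $o(\ell)$.

Put $\rho_i=\rho(\nu_{u,i})$. The $i$th factor of $\mathsf Q_u$ has mean zero and, by Hoeffding's lemma, is sub-Gaussian with variance parameter $\rho_i^2+N_1$. By the Donsker--Varadhan inequality, the squared mean of any law is at most $2(\rho_i^2+N_1)$ times its divergence from that factor. Apply this to the conditional law of $M_i$, whose mean is the prediction of $S_i$. That prediction is also at most $\rho_i$ in absolute value. For every $r>0$, the chain rule therefore bounds the contribution of one section by
\[
2(r^2+N_1)\,\E D(\mathsf P_u\|\mathsf Q_u)+\ell\,\E\big[\rho(\nu)^2\mathbf 1\{\rho(\nu)>r\}\big].
\]
Divide by $\ell$, let $\ell\to\infty$, and then let $r\to\infty$. $\hfill\square$

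To obtain~(\ref{eq:rigid}), we measure how well one translation can align two constellations. Fix $N_*,\theta>0$. Fix also a positive function $w$ such that $\log w$ is bounded and has mean zero under $\mathcal N(0,1)$. For $Z\sim\mathcal N(0,N_*)$, put
\[
g(z)=e^{(N_*-z^2)/(2\theta)},\qquad
\psi(y)=\E g(y+Z)=\sqrt{\frac{\theta}{\theta+N_*}}\exp\Big(\frac{N_*}{2\theta}-\frac{y^2}{2(\theta+N_*)}\Big),
\]
and define
\begin{equation}
\kappa(\nu,\nu')=\sup_{x\in\mathbb R}\ \sum_{s\in\supp\nu}\ \sum_{s'\in\supp\nu'}w(s')\,\psi(s-s'+x). \label{eq:kappa}
\end{equation}
Since the number of atoms is bounded, $\kappa\le\kappa_0$ for a constant $\kappa_0$.

\begin{lem}\label{lem:shift}
Suppose that, for independent copies $\nu,\nu'$ and some $p>2$,
\begin{equation}
\E\kappa(\nu,\nu')^p<e^{(p-2)R}. \label{eq:crit}
\end{equation}
Then the left side of~(\ref{eq:rigid}) is bounded by a function of the code whose ensemble average is $o(n)$.
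\end{lem}

\emph{Proof:} Fix a code and a shift. Write $i\in(j)$ when time $i$ lies in section $j$. Let $\mu_j(m)\ge1$ be the number of times that section $j$ of $\mathbf s(m)$ occurs among the $L$ words at its vertex.

\emph{1) A decoding metric.} Put
\[
\gamma_j(m)=\frac1{\mu_j(m)}\prod_{i\in(j)}w(s_i(m))\,g\big(T_i(J)+Z_i-T_i(m)\big).
\]
After normalization, $\prod_j\gamma_j(m)$ is a distribution on messages that depends only on $\bT+\bZ$. Nonnegativity of divergence gives
\[
H(J\mid\bT+\bZ)\le\E\log\sum_{m'}\prod_{j=1}^b\frac{\gamma_j(m')}{\gamma_j(J)} .
\]
If $m'$ first differs from $J$ in section $t$, the factors with $j<t$ equal $1$. Let $F_t$ be the sum of $\prod_{j\ge t}\big(\gamma_j(m')/\mu_j(J)\big)$ over these $m'$. The remaining factor $\prod_{j\ge t}\big(\mu_j(J)/\gamma_j(J)\big)$ is at most $e^\Delta$, where
\[
\Delta=\sum_{j=1}^b\Big(2\log\mu_j(J)+\Big|\sum_{i\in(j)}\log\big(w(S_i)g(Z_i)\big)\Big|\Big)\ge0 .
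\]
By Jensen's inequality, with the code still fixed,
\begin{equation}
H(J\mid\bT+\bZ)\le\E\Delta+\log\Big(1+\sum_{t=1}^{b-1}\E F_t\Big). \label{eq:gibbs}
\end{equation}

\emph{2) The term $\Delta$.} This term does not depend on the shift. Over the ensemble, the variables $\log(w(S_i)g(Z_i))$ are i.i.d.\ with mean zero and finite variance. Each absolute value in $\Delta$ thus has mean $O(\sqrt\ell)$. Jensen's inequality over the unsent words gives
\[
\E\log\mu_j(J)\le\E\log\big(1+L\,\nu_u(\{\mathbf s_{u,1}\})\big).
\]
This is $o(\ell)$, because $-\log\nu_u(\{\mathbf s_{u,1}\})$ is a sum of $\ell$ i.i.d.\ integrable terms of mean $\E H(\nu)\ge R$. The ensemble average of $\Delta$ is therefore $o(n)$.

\emph{3) Removing the shift.} Averaging over $J$ and $\bZ$ gives
\[
\E F_t=L^{-(b-1)}\sum_{(m,m')}\prod_{j\ge t}\phi_j,\qquad
\phi_j=\frac{\prod_{i\in(j)}w(s_i(m'))\,\psi\big(T_i(m)-T_i(m')\big)}{\mu_j(m)\,\mu_j(m')},
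\]
where the sum is over pairs that first differ in section $t$. The factor $\phi_j$ depends only on the first $j$ entries of $m$ and $m'$. For fixed vertices $u=m^{j-1}$ and $u'=(m')^{j-1}$, we claim that
\begin{equation}
\sum_{m_j,m'_j}\phi_j\le\kappa_{u,u'}:=\prod_{i=1}^\ell\kappa(\nu_{u,i},\nu_{u',i}). \label{eq:section}
\end{equation}
Dividing by the multiplicities counts each pair of words at most once. We may then enlarge the sum to $\supp\nu_u\times\supp\nu_{u'}$. Sum first over the last coordinate of the two words. By causality, the difference of their shifts at that coordinate is fixed by the earlier coordinates, so~(\ref{eq:kappa}) bounds this sum. Repeating the step backwards through the section proves~(\ref{eq:section}).

Now apply~(\ref{eq:section}) for $j=b,b-1,\dots,t$, each time replacing the later factors by their maximum. This gives
\begin{equation}
\E F_t\le L^{-(b-1)}\kappa_0^\ell\sum_{u\in[L]^{t-1}}\ \max_{(m,m')}\ \prod_{j=t+1}^b\kappa_{m^{j-1},(m')^{j-1}}, \label{eq:max}
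\end{equation}
where the maximum is over pairs that separate at $u$. The right side no longer involves the shift.

\emph{4) Averaging over the code.} Let $r=b-t$. Each maximum in~(\ref{eq:max}) has at most $L^{2r}$ terms. Each term involves $2r$ distinct vertices, so it is a product of $r\ell$ independent copies of $\kappa(\nu,\nu')$. Bound the maximum by the $p$-norm of its terms and use Jensen's inequality. The ensemble average of the right side of~(\ref{eq:max}) is then at most
\[
\kappa_0^\ell L^{-r}\big(L^{2r}(\E\kappa^p)^{r\ell}\big)^{1/p}
=\kappa_0^\ell\left(\frac{(\E\kappa^p)^\ell}{L^{p-2}}\right)^{r/p}.
\]
By~(\ref{eq:crit}), this is at most $\kappa_0^\ell$ for large $b$. Substituting~(\ref{eq:max}) into~(\ref{eq:gibbs}) gives a bound valid for all shifts. Its ensemble average is at most $o(n)+\log(1+b\kappa_0^\ell)$, which is $o(n)$ since $n=b\ell$ and $b\to\infty$. $\hfill\square$

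Suppose that $\nu$ is admissible and satisfies~(\ref{eq:crit}). Add the error probability at node~$B$, the absolute deviation of the power from $1$, and $1/n$ times the quantities in Lemmas~\ref{lem:unpred} and~\ref{lem:shift}. The ensemble average of this sum tends to zero. Choosing a code no worse than average for each $b$ yields a good sequence with properties~(\ref{eq:unpred}) and~(\ref{eq:rigid}).

\emph{Proof of Theorem~\ref{thm:main}(a):} For even $K$, let $\sigma_K$ be the uniform law on $\pm\xi_1,\dots,\pm\xi_{K/2}$, where the $\xi_j$ are i.i.d.\ $\mathcal N(0,1)$. This is a fair splitting with entropy $\log K$.

Start from the two-point splitting of Lemma~\ref{lem:two}. If $\E H(\nu)\ge R$, it is admissible. Otherwise fix $K$ with $\log K>R$, and replace $\nu$ by $\sigma_K$ with the probability that makes $\E H(\nu)=R$. The result is admissible because $I\le H$.

In both cases, any fixed nonzero number is a difference of two atoms of $\nu$ with probability zero. Hence the numbers $s-s'$ in~(\ref{eq:kappa}) are almost surely distinct. Take $w\equiv1$ and $\theta=\sqrt{N_*}$, and let $N_*\to0$. Then $\psi(0)\to1$, and $\psi\to0$ uniformly outside any neighborhood of $0$. A single $x$ can bring only one of the numbers $s-s'$ close to $0$, so $\kappa\to1$ almost surely. By bounded convergence, $\E\kappa^3\to1<e^R$. Thus~(\ref{eq:crit}) holds with $p=3$ for some $N_*\le N_B$, and Lemma~\ref{lem:outer} applies. $\hfill\square$

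\subsection{Achievability Below the Threshold}

\begin{lem}\label{lem:pred}
If $R<R_*$, there is $d\in(0,1]$ such that every good sequence satisfies $\liminf d_n\ge d$, where $d_n=\frac1n\sum_i\E\hat S_i^2$.
\end{lem}

\emph{Proof:} If not, a diagonal choice gives a good sequence with $d_n\to0$. Let $U$ be an independent uniform time in $\{1,\dots,n\}$, and let $\nu_n$ be the conditional law of $S_U$ given $(U,M^{U-1})$. Then
\[
\E I(\nu_n)=\frac1n\sum_iI(S_i;M_i\mid M^{i-1})=\frac1nI(\bS;M^n)\le\frac1nH(J)\to R .
\]
By~(\ref{eq:kl}), superadditivity and convexity, $D(S_U+Z_B\|\mathcal N(0,1+N_B))\to0$. Pinsker's inequality and division of characteristic functions show that $\E\nu_n$, the law of $S_U$, converges weakly to $\mathcal N(0,1)$.

The random measures $\nu_n$ are therefore tight. Along a subsequence they converge in distribution to some $\nu$ with $\E\nu=\mathcal N(0,1)$. Mutual information is weakly lower semicontinuous, so $\E I(\nu)\le R$. If $[s]_r$ denotes $s$ clipped to $[-r,r]$, then along this subsequence
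\[
\E\Big|\int[s]_r\,d\nu\Big|=\lim\E\Big|\int[s]_r\,d\nu_n\Big|\le\lim\Big(\sqrt{d_n}+\frac{\E S_U^2}{r}\Big)=\frac1r .
\]
Letting $r\to\infty$ shows that $\nu$ has mean zero almost surely. Thus $\nu$ is a fair splitting and $R_*\le R$, a contradiction. $\hfill\square$

\emph{Proof of Theorem~\ref{thm:main}(b):} Put
\[
v=P+1+N_0,\qquad \tau=P+N_0-N_B,\qquad \Lambda=\frac1{N_0}+\frac1\tau,\qquad a=\frac{\sqrt d}{2v\Lambda}.
\]
Since $d\le v$, $\tau\le v$ and $\Lambda\ge1/\tau$, we have $a^2\le\tau/4<P$. In the stated range, $R_0=\frac12\log(v/N_0)-R$.

Node~$C$ reinforces the primary signal with its prediction. Let $V_i=\hat S_i/\sqrt{d_n}$, so that $\E\|\bV\|^2=n$ and $\E\langle\bV,\bS\rangle=n\sqrt{d_n}$. Send $\bX=\bX'+a\bV$, where $\bX'$ is independent white Gaussian with variance $P-a^2$. The total power is $P$. The channel from $\bX'$ to $\bY$ is memoryless across primary blocks, so the rate $\frac1nI(\bX';\bY)$ is achievable. First,
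\begin{equation}
\tfrac1nh(\bY|\bX')\le\tfrac1n\big(H(J)+h(a\bV+\bZ_0)\big)\le R+\tfrac12\log2\pi eN_0+\frac{a^2}{N_0}+o(1). \label{eq:hcond}
\end{equation}

To bound $h(\bY)$ we use Talagrand's inequality~\cite{Talagrand}: any law $\mathsf P$ on $\mathbb R^n$ can be coupled to $\mathsf Q=\mathcal N(0,\sigma^2\mathbf I_n)$ with mean squared distance at most $2\sigma^2D(\mathsf P\|\mathsf Q)$. By~(\ref{eq:kl}) and the triangle inequality, $\bS+\bZ_B+a\bV$ can be coupled to $\mathcal N(0,(1+N_B)\mathbf I_n)$ with mean squared distance at most $na^2+o(n)$. Add independent white Gaussian noise of variance $\tau-a^2$ to both vectors. The first then has the law of $\bY$, and joint convexity of divergence gives
\[
\tfrac1nD\big(\bY\|\mathcal N(0,(v-a^2)\mathbf I_n)\big)\le\frac{a^2}{2(\tau-a^2)}+o(1)\le\frac{a^2}\tau+o(1).
\]
Since $\frac1n\E\|\bY\|^2=v+2a\sqrt{d_n}+o(1)$, it follows that
\begin{align*}
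\tfrac1nh(\bY)&\ge\tfrac12\log2\pi e(v-a^2)+\frac{a^2+2a\sqrt d}{2(v-a^2)}-\frac{a^2}\tau-o(1)\\
&\ge\tfrac12\log2\pi ev+\frac{a\sqrt d}{v}-\frac{a^2}\tau-o(1).
\end{align*}
The last step uses $\log\frac v{v-a^2}\le\frac{a^2}{v-a^2}$. Subtracting~(\ref{eq:hcond}) gives $G\ge a\sqrt d/v-\Lambda a^2=d/(4v^2\Lambda)$. $\hfill\square$

\subsection{Special Cases}

\underline{Noiseless listener:} For $N_1=0$, put $x=1/\alpha$ and $y=1/\beta$. The integrand in~(\ref{eq:transport}) becomes
\[
\chi(x,y)=(x+y)\log(x+y)-x\log x-y\log y .
\]
Only the expectation of the first term depends on the coupling. With fixed marginals, the expectation of a convex function of $x+y$ is smallest when $x$ and $y$ are oppositely ordered~\cite{Tchen}. Therefore
\begin{equation}
R_*=\frac1{\sqrt{2\pi}}\int_0^1\chi\left(\frac1{\sqrt{-2\log t}},\ \frac1{\sqrt{-2\log(1-t)}}\right)dt . \label{eq:explicit}
\end{equation}
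The best splitting pairs large positive symbols with small negative ones, and conversely.

\underline{Noisy listener:} Since $I\le H$, the threshold never exceeds~(\ref{eq:explicit}). The constant splitting $\nu=\mathcal N(0,Q)$ gives $R_*\le C(Q/N_1)$. The threshold is also positive for every finite $N_1$. Indeed, all couplings in~(\ref{eq:transport}) put mass at least $1/2$ on a fixed compact subset of $(0,\infty)^2$, where the integrand is bounded away from zero.

\section{Applying the Construction to a High-Rate Primary}

At high rates, the constant $N_*$ can be taken arbitrarily close to $N_B$ in ratio. This gives a bound for every position of node~$D$.

\begin{thm}\label{thm:high}
For each $\epsilon\in(0,1)$ there is $R_\epsilon$ with the following property. If $R\ge R_\epsilon$, there is a good sequence such that, for all $P$, $N_0$ and $N_1\ge0$,
\[
\limsup R_{CD}(\mathcal C_n)\le R_0+\frac12\log\frac1{1-\epsilon},
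\]
and $R_{CD}(\mathcal C_n)\to R_0$ whenever $N_0\le(1-\epsilon)N_B$. In particular, $\sup_{P,N_0,N_1}G\to0$ as $R\to\infty$.
\end{thm}

\emph{Proof:} Fix $\delta\in(0,1)$ with $e^{-8\delta}>1-\epsilon$, and put $\lambda=e^R$. Throughout, $R$ is large. The positive constant $c$ and the constants in $O(\cdot)$ depend only on $\delta$ and may change from line to line.

1. \emph{Parameters.} Let $K_0=2\lfloor\lambda/2\rfloor$. Take $\nu=\sigma_K$, where $K\in\{K_0,K_0+2\}$ is random with $\E\log K=R$. This splitting is admissible for $N_1=0$. By Jensen's inequality, property~(\ref{eq:unpred}) for $N_1=0$ implies it for every $N_1$. Set $\theta=N_*=e^{-8\delta}/\lambda^2$. Then
\[
1-\epsilon\le N_*/N_B=e^{-8\delta}(1-\lambda^{-2})\le1,
\]
so by Lemma~\ref{lem:outer} it remains only to verify~(\ref{eq:crit}).

Here $\psi(y)=\sqrt{e/2}\,e^{-y^2/(4N_*)}$ and $\int\psi=\sqrt{2\pi eN_*}$. Let $\xi\sim\mathcal N(0,1)$ have density $\varphi$. Choose $r$ with $\E\min(\xi^2,r)\ge1-2\delta$, and put
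\[
w(s)=\exp\big(\tfrac12\min(s^2,r)-\tfrac12\E\min(\xi^2,r)\big).
\]
Then $w\varphi\le e^\delta/\sqrt{2\pi e}$. Condition on the sizes $K,K'$ of $\nu,\nu'$, which satisfy $KK'\le e^\delta\lambda^2$.

2. \emph{The first constellation is spread out.} For each integer $j$, the number of atoms of $\nu$ in $[j\sqrt{N_*},(j+1)\sqrt{N_*})$ is binomial with mean at most $1$. It exceeds $\sqrt\lambda$ with probability at most $e^{2-\sqrt\lambda}$. Only $O(\lambda^2)$ of these intervals meet $[-\lambda,\lambda]$. Hence, except with probability $e^{-c\sqrt\lambda}$, all atoms of $\nu$ lie in $[-\lambda,\lambda]$ and each interval holds at most $\sqrt\lambda$ of them. Fix such a $\nu$. Summing over the intervals gives
\[
\sup_y\sum_{s\in\supp\nu}\psi(s-y)=O(\sqrt\lambda).
\]

3. \emph{One translation.} Let $\Phi(x)$ be the double sum in~(\ref{eq:kappa}). It is a sum of $K'/2$ independent nonnegative terms, one for each pair of opposite atoms of $\nu'$. Each term is $O(\sqrt\lambda)$, and
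\[
\E\Phi(x)\le KK'\,\|w\varphi\|_\infty\int\psi\le e^{-2\delta}\lambda .
\]
The multiplicative Chernoff bound gives $\Pr\{\Phi(x)>e^{-3\delta/2}\lambda\}\le e^{-c\sqrt\lambda}$.

4. \emph{All translations.} The function $\Phi$ is Lipschitz with constant $O(\lambda^3)$. Except with probability $e^{-c\sqrt\lambda}$, the atoms of $\nu'$ also lie in $[-\lambda,\lambda]$, and then $\Phi(x)\le1$ for $|x|>3\lambda$. Take a union bound over a grid of spacing $\lambda^{-3}$ in $[-3\lambda,3\lambda]$. The grid has $O(\lambda^4)$ points and approximates $\Phi$ to within $O(1)$. Including the exceptional event of Step~2, we obtain
\[
\Pr\{\kappa>e^{-\delta}\lambda\}\le e^{-c\sqrt\lambda}.
\]

5. \emph{The moment.} We always have $\kappa=O(\lambda^2)$. With $p=3R/\delta$,
\[
\E\kappa^p\le e^{(p-3)R}+\exp\big(O(R^2)-ce^{R/2}\big)<e^{(p-2)R}
\]
for large $R$. This is~(\ref{eq:crit}). $\hfill\square$

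\subsection{Numerical Results}

Numerical integration of~(\ref{eq:explicit}) gives $R_*\approx0.483$ nat, or $0.70$ bit, for a noiseless listener. This corresponds to a primary signal-to-noise ratio of about $2.1$~dB. By comparison, making each symbol unpredictable through a fresh random sign costs one bit.

To see how much the primary code matters, take $P=Q$, $N_0=N_B/2$ and $R\ge R_{1/2}$. With a long i.i.d.\ Gaussian codebook, the rate of the scheme in~\cite{PR} tends to $C(2Q/N_B)>R$ as $N_1\to0$. The code of Theorem~\ref{thm:high} gives the primary link the same limiting rate and power. For every $N_1$, it holds the limiting secondary capacity to
\[
R_0=\frac12\log\frac{2Q+N_0}{Q/2+N_0}<\log2 ,
\]
which is less than one bit. The ratio of the two secondary rates is unbounded as $R$ grows.

The theorems leave open the exact gain below the threshold, the case $R=R_*$, and the largest possible $N_*$. The scheme of Theorem~\ref{thm:main}(b) uses full duplex, and we do not claim a guaranteed gain for a half-duplex node.

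\end{document}
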